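# Certifying the Distance to Independence with an Untrusted Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a model predicts that several discrete random variables are strongly dependent. How many samples does it take to confirm *how* strongly, if the model cannot be trusted? Let $\Delta(p)$ be the total variation distance from $p$ to the nearest product distribution. Given samples from $p$ and a prediction $\hat p$, we seek a lower confidence bound on $\Delta(p)$ that is valid for every $\hat p$ and is at least $\Delta(\hat p)-\|p-\hat p\|_{\mathsf{TV}}-\gamma$. For convex properties, $O(1/\gamma^2)$ samples suffice. For independence of any fixed number of variables, we show that the worst-case sample complexity is $\widetilde\Theta(1/\gamma^3)$, with no dependence on the alphabet sizes. Our contributions are: (i) an algorithm for $d$ variables that uses $\mathrm{poly}(d)\,\gamma^{-3}\log^2(2/\gamma)$ samples; (ii) an $\Omega(\gamma^{-3})$ lower bound for two variables, even with a perfect prediction; and (iii) the same rate for tolerant augmented testing and for proofs that a distribution is far from independent.

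## 1 Introduction

An independence test reports whether dependence is present. Often one needs more: evidence that no product distribution explains the data, even after a given fraction of the probability mass is moved. This calls for a lower bound on
$$\Delta(p):=\min_{q\text{ product}}\|p-q\|_{\mathsf{TV}}.$$
From samples alone, on a domain of size $N$, even separating $\Delta(p)=0$ from $\Delta(p)=\Omega(1)$ takes $\Omega(\sqrt N)$ samples [ADK15].

Aliakbarpour, Azizi and Stevens [AAS26] gave the independence tester an untrusted prediction $\hat p$ and determined the worst-case sample complexity, which remains $\Omega(\sqrt N)$. Their tester reads only marginals of $\hat p$, and their hard instances use the uniform prediction. This leaves aside what the prediction says about the dependence itself. By the triangle inequality,
$$\Delta(p)\ \ge\ \Delta(\hat p)-\|p-\hat p\|_{\mathsf{TV}}.\tag{1}$$
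The analyst cannot use (1) directly, since estimating the prediction error takes nearly $N$ samples [VV11]. We ask how many samples it takes to certify the bound in (1) anyway.

We answer this question up to a logarithmic factor. i) We certify (1) to within $\gamma$, using a number of samples that does not depend on the alphabet sizes. ii) We show that the cubic dependence of our algorithm on $1/\gamma$ is necessary. iii) We deduce nearly tight bounds for tolerant augmented testing and for proofs of dependence.

### 1.1 Problem Statement

All distributions are on $\mathcal Z=\prod_{i=1}^d[n_i]$ with $d\ge2$, and $p_i$ denotes the $i$-th marginal of $p$.

**Definition 1 (Certifier).** A *$\gamma$-certifier* has explicit access to $\hat p$ and sample access to $p$. It outputs a number $L$ such that, for all $p$ and $\hat p$, with probability at least $0.95$,
$$\Delta(\hat p)-\|p-\hat p\|_{\mathsf{TV}}-\gamma\ \le\ L\ \le\ \Delta(p).$$

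The certifier is not told the prediction error. A poor prediction can make $L$ uninformative, but cannot make it invalid. We also consider the tolerant version of the tester of [AAS26], whose definition is the case $\epsilon_1=0$.

**Definition 2 (Tolerant augmented tester).** An *$(\alpha,\epsilon_1,\epsilon_2)$-augmented tester* outputs ACCEPT, REJECT or INACCURATE INFORMATION. Each of the following errors has probability at most $0.05$:

- REJECT, when $\Delta(p)\le\epsilon_1$;
- ACCEPT, when $\Delta(p)\ge\epsilon_2$;
- INACCURATE INFORMATION, when $\|p-\hat p\|_{\mathsf{TV}}\le\alpha$.

**Remark 1 (The benchmark).** Equality holds in (1) along the segment from $\hat p$ to a nearest product distribution. So no better guarantee can be stated in terms of $\Delta(\hat p)$ and the prediction error.

### 1.2 Our Main Result

**Theorem 1 (Informal version of Theorems 2 and 3).** *For every fixed $d\ge2$, the sample complexity of $\gamma$-certification, in the worst case over alphabets and predictions, is*
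$$\Omega\!\left(\frac1{\gamma^3}\right)\quad\text{and}\quad O\!\left(\frac{\log^2(2/\gamma)}{\gamma^3}\right).$$
*The constant in the upper bound is polynomial in $d$.*

Section 2 proves the upper bound and Section 3 the lower bound. Section 4 gives the consequences for testing and verification.

**Remark 2 (Scope).** Our results concern samples only, and the algorithm is not computationally efficient. We have not optimized the dependence on $d$, and we do not know whether it can be removed. Taking the median of $O(\log(1/\delta))$ runs reduces the failure probability to $\delta$.

### 1.3 Technical Overview

#### 1.3.1 Background: Witnesses

For a measure $\mu$ and a function $g$, write $\mu(g)=\sum_z\mu(z)g(z)$. A *witness* is a function $W:\mathcal Z\to[0,1]$. If a property is convex and $\hat p$ is at distance $\Delta$ from it, then a single witness satisfies $\hat p(W)-q(W)\ge\Delta$ for every $q$ with the property. Estimating $p(W)$ certifies (1) with $O(1/\gamma^2)$ samples. For a singleton property, this is the Scheffé-set argument of [AIRS24].

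No single witness works for independence, because every distribution is a mixture of products. The usual remedy compares $p$ with the product of its marginals. For $d=2$, it uses $\|p-p_1\times p_2\|_{\mathsf{TV}}\le3\Delta(p)$ [BFF+01] and guarantees only $\Delta(\hat p)/3-\|p-\hat p\|_{\mathsf{TV}}-\gamma$. To our knowledge, this was the best guarantee available without a dependence on the domain.

#### 1.3.2 Overview of our Results

**Upper Bound.** We use a family of witnesses. From a pool of samples we generate $\exp(\widetilde O(\gamma^{-2}))$ candidates, one of which separates $\hat p$ from the product distribution nearest to $p$. We then evaluate all candidates on fresh samples. A union bound would require about $\gamma^{-4}$ of these.

The improvement comes from the choice of witnesses. To separate $\hat p$ from a product $q$, we do not use the set where $\hat p>q$. We use the set where $\hat p$ exceeds an auxiliary product, chosen by a fixed-point argument so that the set has balanced slices. Balanced threshold sets are rigid: $\widetilde O(\nu^{-2})$ bits determine one up to $\hat p$-mass $\nu$. The fluctuation at scale $\nu$ with $k$ samples is therefore about $\sqrt{\nu\cdot\nu^{-2}/k}$. At $\nu=\gamma$, this equals $\gamma$ when $k=\gamma^{-3}$.

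**Lower Bound.** Our prediction is built from a Hadamard matrix of order $D\approx\gamma^{-2}$. Exponentially many products gain about $\gamma$ in overlap by aligning with this matrix. A small set of cells, of mass about $\gamma$, penalizes this alignment. We secretly remove the penalty for one aligned product. Detecting the change takes $\Omega(D)$ samples from those cells, and hence $\Omega(D/\gamma)$ samples in total.

### 1.4 Related Works

**Independence Testing and Tolerance.** Sublinear independence testers go back to [BFF+01], with optimal bounds in [ADK15, DK16]. Tolerance can raise the cost of distribution testing almost quadratically [VV11, CJKL22]. For quantum states, Bao, Helsen and Nguyen [BHN26] give a dimension-free, fully tolerant product test that needs no prediction. Classically, the $\Omega(\sqrt N)$ lower bound rules this out.

**Augmented Testing.** The model is due to [AIRS24], who showed that identity testing becomes domain-free once the prediction is far enough from the hypothesis. Our work asks what becomes of this phenomenon for the non-convex property studied in [AAS26].

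**Verification.** Chiesa and Gur [CG18] introduced proofs for distribution properties. Their general protocol has the prover send the distribution and the verifier run an identity test, at a cost of $O(\sqrt N/\gamma^2)$ samples. Du et al. [DDTZ26] show that proving independence takes about $\sqrt N$ samples. The work closest to ours is by Canonne et al. [CPS+26], who verify *non*-independence by comparing $p$ with the product of its marginals. We certify the distance itself, up to an arbitrarily small additive error.

**Techniques.** Our witness generator adapts the capped multiplicative-weights arguments behind hard-core and dense model theorems [Imp95, RTTV08]. Enumerating subsamples is in the spirit of [GGR98]. Lemma 3 uses Maurey's sampling method [Pis81] and is related to weak regularity [FK99]. We also use Dudley's chaining [Dud67], Ingster's second-moment method [IS03], and Aaronson's forrelated sign vectors [Aar10].

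## 2 Upper Bounds for Certifying the Distance to Independence

Define $\mathrm{ov}(\mu,\mu')=\sum_z\min\{\mu(z),\mu'(z)\}$. Then $\omega(p):=1-\Delta(p)$ is the largest overlap of $p$ with a product distribution. Every witness satisfies
$$\mathrm{ov}(\mu,\mu')\le\mu(W)+\mu'(1-W).\tag{2}$$
Fix $\hat p$ and $\gamma\in(0,1)$, and set
$$\eta=\gamma/50,\qquad K=d/\eta\ge100,\qquad \Gamma=d^{10}\ln^2K.$$

### 2.1 Balanced Witnesses

Let $\mathcal F_i$ be the set of functions $f_i:[n_i]\to[0,K]$ with $\hat p_i(f_i)\le1$, and let $\mathcal F=\prod_i\mathcal F_i$. Each $f\in\mathcal F$ defines a product measure $U_f(z)=\prod_if_i(z_i)\hat p_i(z_i)$ of mass at most one.

Let $R=\prod_i\hat p_i$ and $\rho=\hat p/R$, with $\rho=0$ where $R=0$. For $z\in\mathcal Z$ and $s\in[0,K]^d$, define the soft threshold
$$\kappa(z,s)=\mathrm{clip}_{[0,1]}\Big(1-\frac{s_1\cdots s_d-\rho(z)}{\eta}\Big),\qquad A_f(z)=\kappa\big(z,(f_i(z_i))_{i\le d}\big).$$
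The function $\kappa$ is nonincreasing and $(K^{d-1}/\eta)$-Lipschitz in each $s_i$.

**Lemma 1.** *For all $f,g\in\mathcal F$:*

*(a) $U_f(A_f)+\hat p(1-A_f)\le\omega(\hat p)+\eta$.*

*(b) If $A_f(z)\ne A_g(z)$, then $\hat p(z)\le\max\{U_f(z),U_g(z)\}$.*

*Proof.* Where $R>0$, we have $A_f=1$ if $U_f\le\hat p$, and $A_f=0$ if $U_f\ge\hat p+\eta R$. Hence $U_fA_f+\hat p(1-A_f)\le\min\{U_f,\hat p\}+\eta R$ pointwise. Since $U_f$ is dominated by a product distribution, summing gives (a). For (b), one of the two values is below $1$, and the corresponding measure is at least $\hat p(z)$. ∎

For $f,h\in\mathcal F$, put $f^\tau=(1-\tau)f+\tau h$ and define the *slice weights*
$$\phi_i(x)=\int_0^1\sum_{z:\,z_i=x}A_f(z)\prod_{j\ne i}f_j^\tau(z_j)\hat p_j(z_j)\,d\tau\ \in[0,1].$$

**Lemma 2.** *For every $h\in\mathcal F$ there are $f\in\mathcal F$ and $\lambda_1,\dots,\lambda_d\in[0,1]$ such that*
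$$U_h(A_f)+\hat p(1-A_f)\le\omega(\hat p)+\eta\tag{3}$$
*and, whenever $\hat p_i(x)>0$,*
$$f_i(x)>0\ \Rightarrow\ \phi_i(x)\ge\lambda_i,\qquad f_i(x)<K\ \Rightarrow\ \phi_i(x)\le\lambda_i.\tag{4}$$

*Proof.* The slice weights are continuous in $f$. So the correspondence
$$f\mapsto\prod_i\operatorname*{argmax}_{g\in\mathcal F_i}\hat p_i(g\phi_i)$$
has a closed graph and nonempty convex values. By Fact 1 it has a fixed point $f$. Differentiating $\tau\mapsto U_{f^\tau}(A_f)$ gives
$$U_h(A_f)-U_f(A_f)=\sum_i\hat p_i\big((h_i-f_i)\phi_i\big)\le0.$$
With Lemma 1(a), this proves (3).

Let $\lambda_i$ be the largest value of $\phi_i(x)$ over those $x$ with $\hat p_i(x)>0$ and $f_i(x)<K$. Such $x$ exist because $K>1$. Suppose some $x$ had $\hat p_i(x)>0$, $f_i(x)>0$ and $\phi_i(x)<\lambda_i$. Moving a little mass from $x$ to the maximizer would increase $\hat p_i(f_i\phi_i)$, a contradiction. This proves (4). ∎

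For each $h$, fix one such $f$ and $\lambda$. We call $A^h:=A_f$ the *balanced witness* of $h$.

### 2.2 The Metric Entropy of Balanced Witnesses

Let $\mathcal M_i$ be the convex set of finitely supported measures on $[n_i]\times[0,K]$ with mass at most one and first marginal at most $K\hat p_i$. We call the second component of a point its *mark*. For $u,g\in\mathcal F_i$, let $[u,g]\in\mathcal M_i$ put mass $u(x)\hat p_i(x)$ on each point $(x,g(x))$.

Write $\kappa[\mu_1,\dots,\mu_d]=\int\kappa\,d\mu_1\cdots d\mu_d$, which is multilinear. When coordinate $i$ is singled out, we write its argument first. Define the seminorm
$$\|\mu\|_i=\sup\big\{|\kappa[\mu,\mu_{-i}]|:\ \mu_j\in\mathcal M_j\text{ for all }j\ne i\big\}.$$

**Lemma 3.** *For $\eta/(4d^3)\le\theta\le1$, the set $\mathcal M_i$ can be partitioned into $\exp(O(d^3\ln^2K/\theta^2))$ classes of $\|\cdot\|_i$-diameter at most $\theta$.*

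The proof is in Appendix B.1. The next lemma is the main step of the upper bound.

**Lemma 4.** *For $\eta\le\nu\le1$, the set $\mathcal F$ can be partitioned into $\exp(O(\Gamma/\nu^2))$ classes so that $\hat p(|A^h-A^{h'}|)\le\nu$ whenever $h$ and $h'$ lie in the same class.*

*Proof.* Let $\theta=\nu/(4d^3)$. Given $h$ and its associated $f$ and $\lambda$, put $\mu_j=[f_j,f_j]$ and $\xi_j=[h_j,f_j]$. The *fingerprint* of $h$ records, for every $j$, the integer $\lfloor\lambda_j/\theta\rfloor$ and the classes of $\mu_j$ and $\xi_j$ from Lemma 3. There are $\exp(O(d^4\ln^2K/\theta^2))=\exp(O(\Gamma/\nu^2))$ fingerprints.

Suppose $h$ and $h'$ have the same fingerprint, and use primes for the objects associated with $h'$. Define the hybrids $g^{(i)}=(f'_1,\dots,f'_i,f_{i+1},\dots,f_d)$. It suffices to show, for each $i$, that
$$\hat p\big(|A_{g^{(i)}}-A_{g^{(i-1)}}|\big)\le4d^2\theta.\tag{5}$$

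Let $X=\{x:\hat p_i(x)>0,\ f_i(x)>f'_i(x)\}$, and set
$$u=f_i\mathbf 1_X,\qquad a=[u,f_i],\qquad a'=[u,f'_i].$$
When $z_i\in X$, we have $A_{g^{(i)}}(z)\ge A_{g^{(i-1)}}(z)$ and $U_{g^{(i-1)}}(z)\ge U_{g^{(i)}}(z)$. By Lemma 1(b), the contribution of these points to (5) is at most
$$\sum_{z:\,z_i\in X}U_{g^{(i-1)}}(z)\big(A_{g^{(i)}}-A_{g^{(i-1)}}\big)(z)=\kappa[a'-a,\ \mu'_{<i},\mu_{>i}]\le\kappa[a'-a,\ \mu_{-i}]+2d\theta.\tag{6}$$
The last step replaces each $\mu'_j$ by $\mu_j$, one at a time.

Now consider the measure
$$w=\int_0^1\prod_{j\ne i}\big((1-\tau)\mu_j+\tau\xi_j\big)\,d\tau.$$
Since $\int_0^1(1-\tau)^{d-1}d\tau=1/d$, it dominates $\frac1d\prod_{j\ne i}\mu_j$. The marks of $a'$ are below those of $a$, so $\kappa[a'-a,\zeta]\ge0$ for every fixed value $\zeta$ of the other marked coordinates. Therefore
$$\kappa[a'-a,\mu_{-i}]\le d\,\kappa[a'-a,w].\tag{7}$$

On $X$ we have $f_i>0$ and $f'_i<K$. The balance conditions (4) thus give
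$$\kappa[a,w]=\hat p_i(u\phi_i)\ge\lambda_i\,\hat p_i(u),\qquad \kappa[a',w']=\hat p_i(u\phi'_i)\le\lambda'_i\,\hat p_i(u).$$
Replacing one factor at a time, for each $\tau$, gives $|\kappa[a',w]-\kappa[a',w']|\le(d-1)\theta$. Also $|\lambda_i-\lambda'_i|\le\theta$ and $\hat p_i(u)\le1$. Hence $\kappa[a'-a,w]\le d\theta$.

By (6) and (7), the points with $z_i\in X$ contribute at most $d^2\theta+2d\theta\le2d^2\theta$. Exchanging the primed and unprimed objects gives the same bound for the points with $f_i(z_i)<f'_i(z_i)$. The remaining points contribute nothing, which proves (5). ∎

### 2.3 Generating Witnesses from Samples

Add a symbol $\bot$ to every alphabet. All witnesses are defined to vanish on points that contain $\bot$. Let
$$T=\lceil2K^2\ln K\rceil,\qquad m=\lceil200\,dKT\rceil.$$

> **Algorithm 1: Generate-Witnesses**
>
> **Input:** points $Y^{(1)},\dots,Y^{(T)}\in\prod_i([n_i]\cup\{\bot\})$.
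>
> 1. Set $h_i^{(1)}\equiv1$ for all $i$.
> 2. For $t=1,\dots,T$:
>    - Set $W^{(t)}(z)=A^{h^{(t)}}(z)\prod_i\mathbf 1[h_i^{(t)}(z_i)\le K/2]$.
>    - For each $i$, set $\psi_i^{(t)}(x)=\sum_{z_{>i}}W^{(t)}(Y^{(t)}_{<i},x,z_{>i})\prod_{j>i}h_j^{(t)}(z_j)\hat p_j(z_j)$.
>    - For each $i$, set $h_i^{(t+1)}=h_i^{(t)}e^{\psi_i^{(t)}/K}/Z_i^{(t)}$, where $Z_i^{(t)}=\hat p_i\big(h_i^{(t)}e^{\psi_i^{(t)}/K}\big)$.
> 3. Return $W^{(1)},\dots,W^{(T)}$.

We have $\psi_i^{(t)}\in[0,1]$, $\hat p_i(h_i^{(t)})=1$ and $Z_i^{(t)}\ge1$. An entry of $h_i^{(t)}$ above $K/2$ cannot grow, and any other entry at most doubles. Thus $h^{(t)}\in\mathcal F$ throughout. By Markov's inequality,
$$0\le W^{(t)}\le A^{h^{(t)}},\qquad\hat p\big(A^{h^{(t)}}-W^{(t)}\big)\le2d/K=2\eta.\tag{8}$$

Given a pool of $m$ points, run Algorithm 1 on every input in which each $Y_i^{(t)}$ is either $\bot$ or the $i$-th coordinate of a pool point. Let $\mathcal W$ be the set of all witnesses returned. Then
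$$\ln|\mathcal W|\le\ln T+dT\ln(m+1)=O(\Gamma/\eta^2).\tag{9}$$

**Lemma 5.** *If the pool consists of $m$ independent samples from $p$, then with probability at least $0.98$ some $W\in\mathcal W$ satisfies*
$$\hat p(W)-p(W)\ge\Delta(\hat p)-\Delta(p)-6\eta.$$

*Proof.* Let $q$ be a product distribution nearest to $p$. Obtain $\tilde q_i$ from $q_i$ by moving to $\bot$ the mass of every $x$ with $q_i(x)>Kp_i(x)$. These $x$ have total $p_i$-mass at most $1/K$. So $\tilde q=\prod_i\tilde q_i$ satisfies
$$\mathrm{ov}(\tilde q,p)\ge\omega(p)-\eta.\tag{10}$$

*The pool contains a sample from $\tilde q$.* This step is a thought experiment and is not performed by the algorithm. Extend the pool to an infinite i.i.d. sequence from $p$. To draw from $\tilde q_i$, read the next point and call its $i$-th coordinate $x$. Output $x$ with probability $\tilde q_i(x)/(2Kp_i(x))$, output $\bot$ with probability $\tilde q_i(\bot)/(2K)$, and otherwise try again.

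Each trial succeeds with probability $1/(2K)$, and the output has law $\tilde q_i$. Using fresh points for each coordinate, we obtain independent $Y^{(1)},\dots,Y^{(T)}\sim\tilde q$ after an expected $2KdT$ trials. With probability at least $0.99$, only pool points are read.

*That sample yields a good witness.* Run Algorithm 1 on these points, and write $u_i^{(t)}=h_i^{(t)}\hat p_i$. Hoeffding's lemma gives $\ln Z_i^{(t)}\le u_i^{(t)}(\psi_i^{(t)})/K+1/(8K^2)$. Since $h_i^{(T+1)}(x)\le K$, every $x\in[n_i]$ satisfies
$$\sum_{t=1}^T\Big(\psi_i^{(t)}(x)-u_i^{(t)}(\psi_i^{(t)})\Big)\le K\ln K+\frac T{8K}\le\frac TK.$$
The same bound holds for $x=\bot$, where $\psi_i^{(t)}=0$. Averaging over $x\sim\tilde q_i$ and summing over $i$, we get
$$\sum_te_t\le T\eta,\qquad\text{where}\quad e_t:=\sum_i(\tilde q_i-u_i^{(t)})(\psi_i^{(t)})\in[-d,d].$$

Given the first $t-1$ points, the conditional mean of $e_t$ telescopes:
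$$\sum_i\Big(\tilde q_{\le i}\times u^{(t)}_{>i}-\tilde q_{<i}\times u^{(t)}_{\ge i}\Big)(W^{(t)})=(\tilde q-U_{h^{(t)}})(W^{(t)}).$$
By Azuma's inequality, these conditional means sum to at most $2T\eta$, except with probability $e^{-T/(2K^2)}\le0.01$. Then some round, with $W=W^{(t)}$ and $h=h^{(t)}$, has $\tilde q(W)\le U_h(W)+2\eta$. By (8) and (3),
$$\tilde q(W)+\hat p(1-W)\le U_h(A^h)+\hat p(1-A^h)+4\eta\le\omega(\hat p)+5\eta.$$
On the other hand, (2) and (10) give $\tilde q(W)+p(1-W)\ge\omega(p)-\eta$. Subtracting the two inequalities proves the lemma. ∎

### 2.4 The Certifier

The certifier finds the largest discrepancy between prediction and data over $\mathcal W$, and deducts it from the predicted distance.

> **Algorithm 2: Certify-Distance**
>
> **Input:** sample access to $p$; prediction $\hat p$; accuracy $\gamma$.
>
> 1. Draw a pool of $m$ samples and form $\mathcal W$.
> 2. Draw $k=\lceil C\Gamma/\eta^3\rceil$ fresh samples, where $C$ is a large absolute constant. Let $P_k$ be their empirical distribution.
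> 3. Set $V=\max_{W\in\mathcal W}\big(\hat p(W)-P_k(W)\big)$.
> 4. Return $L=\Delta(\hat p)-V-7\eta$.

**Theorem 2.** *For all $d\ge2$, all alphabet sizes and all $\gamma\in(0,1)$, Algorithm 2 is a $\gamma$-certifier that uses $O\big(d^{10}\log^2(d/\gamma)/\gamma^3\big)$ samples.*

*Proof.* **Correctness.** We first show that $L\le\Delta(p)$. With probability at least $0.98$, the pool yields a witness $W$ as in Lemma 5. Given the pool, Hoeffding's inequality gives $P_k(W)\le p(W)+\eta$ with probability at least $0.99$. Then $V\ge\Delta(\hat p)-\Delta(p)-7\eta$, as required.

For the other inequality, fix any pool. Let $\hat P_k$ be the empirical distribution of $k$ independent samples from $\hat p$. We claim that, with probability at least $0.99$,
$$\max_{W\in\mathcal W}|(\hat p-\hat P_k)(W)|\le\eta.\tag{11}$$

Let $J=\lfloor\log_2(1/\eta)\rfloor$. For $0\le j\le J$, Lemma 4 and (8) partition $\mathcal W$ into $\exp(O(\Gamma4^j))$ classes of $L^1(\hat p)$-diameter at most $2^{-j}+4\eta\le5\cdot2^{-j}$. Let $\pi_jW$ be a fixed representative of the class of $W$. Set $\pi_{-1}W=0$ and $\pi_{J+1}W=W$.

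For $0\le j\le J+1$, the increment $\pi_jW-\pi_{j-1}W$ ranges over $\exp(O(\Gamma4^j))$ functions. At $j=J+1$ this follows from (9). Each increment is bounded by $1$ in absolute value and has second moment $O(2^{-j})$ under $\hat p$. By Fact 3, the left side of (11) has expectation
$$O\Bigg(\sum_{j=0}^{J+1}\bigg(\sqrt{\frac{\Gamma2^j}{k}}+\frac{\Gamma4^j}{k}\bigg)\Bigg)=O\Bigg(\sqrt{\frac\Gamma{\eta k}}+\frac\Gamma{\eta^2k}\Bigg).$$
This is at most $\eta/100$ for large $C$, so Markov's inequality proves the claim.

Now couple each fresh sample from $p$ with a sample from $\hat p$, so that the two differ with probability $\|p-\hat p\|_{\mathsf{TV}}$. With probability at least $0.99$, at most a $\|p-\hat p\|_{\mathsf{TV}}+\eta$ fraction of the pairs differ. Together with (11), this gives $V\le\|p-\hat p\|_{\mathsf{TV}}+2\eta$. Hence
$$L\ge\Delta(\hat p)-\|p-\hat p\|_{\mathsf{TV}}-9\eta.$$
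Since $9\eta\le\gamma$ and the failure probabilities sum to $0.05$, the algorithm is a $\gamma$-certifier.

**Sample complexity.** The pool has $m=O(d^4\ln K/\eta^3)$ points, and $k=O(d^{10}\ln^2K/\eta^3)$. ∎

## 3 Lower Bounds for Certifying the Distance to Independence

We now show that the cubic rate is necessary, already for two variables and a perfect prediction.

**Theorem 3.** *There is a constant $c>0$ such that the following holds for all sufficiently small $\gamma$. There are a distribution $\hat p$ on $[n_1]\times[n_2]$, with $n_1,n_2=O(\gamma^{-6})$, and a random distribution $p$ such that $\Delta(p)\le\Delta(\hat p)-2\gamma$ always, and*
$$\big\|\mathbb E[p^{\otimes k}]-\hat p^{\otimes k}\big\|_{\mathsf{TV}}\le\tfrac14\qquad\text{for all }k\le c/\gamma^3.$$
*Consequently, every $\gamma$-certifier needs $\Omega(\gamma^{-3})$ samples.*

Adding unused symbols or constant coordinates does not change $\Delta$. So the bound extends to larger alphabets and to every $d$.

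The proof uses a spectral estimate, proved in Appendix B.2. Expectations and $L^2$ norms of functions on the domain are taken under the uniform distribution. A real kernel $Q$ has *norm at most $\lambda$* if $|\mathbb E[Q(x,y)\varphi(x)\chi(y)]|\le\lambda\|\varphi\|_2\|\chi\|_2$ for all $\varphi$ and $\chi$.

**Lemma 6.** *If $Q$ has norm at most $\lambda$, then for all $f,g\ge0$ and $t>0$,*
$$\big|\mathbb E[Q(x,y)\min\{t,f(x)g(y)\}]\big|\le\lambda\sqrt{t\,\mathbb Ef\,\mathbb Eg}.$$

*Proof of Theorem 3.* Let $D$ be the largest power of $4$ with $0.006/\sqrt D\ge2\gamma$, so that $D=\Theta(\gamma^{-2})$. Set
$$M=2^{20}D,\qquad s=2^{29}/\sqrt D,\qquad r=\tfrac14-\tfrac s2.$$
For small $\gamma$ we have $1/5\le r\le1/4$.

**The prediction.** Let $H_0$ be a $D\times D$ Hadamard matrix. On $I=[D]\times\{\pm1\}$, define
$$H\big((i,e),(j,e')\big)=ee'H_0(i,j).$$
This $\pm1$ kernel has zero row and column sums and norm at most $D^{-1/2}$.

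Rows are triples $x=(a,u_1,u_2)\in I\times\mathbb F_M^2$, and columns are pairs $y=(b,v)\in I\times\mathbb F_M$. The cell $(x,y)$ has label $\ell=u_1v+u_2$, which is uniform and independent of $(a,b)$. Choose disjoint sets $S_1,S_2\subset\mathbb F_M$ of sizes $2rM$ and $sM$, both integers. Let $\hat p$ have density
$$2\big(1+H(a,b)\big)\mathbf 1[\ell\in S_1]+2\cdot\mathbf 1[\ell\in S_2]$$
with respect to the uniform distribution. Its total mass is $4r+2s=1$.

**The prediction has small overlap with every product.** A product distribution with marginal densities $f$ and $g$ has overlap
$$\mathbb E\Big[\tfrac{1+H}2\mathbf 1[\ell\in S_1]\min\{4,fg\}+\mathbf 1[\ell\in S_2]\min\{2,fg\}\Big]\tag{12}$$
with $\hat p$. For distinct values of $v$, the labels $u_1v+u_2$ are pairwise independent. Thus, for fixed $a$ and $b$, the kernels $\mathbf 1[\ell\in S_1]-2r$ and $\mathbf 1[\ell\in S_2]-s$ have orthogonal columns and norm at most $M^{-1/2}$.

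By Cauchy–Schwarz, the same norm bound holds on the whole domain, also after multiplication by $(1+H(a,b))/2$. Lemma 6 therefore lets us replace the two indicators in (12) by their means, at a cost of at most $(2+\sqrt2)M^{-1/2}\le0.004/\sqrt D$. Using $\mathbb E[fg]=1$, we find that (12) is at most
$$r+s+\underbrace{r\,\mathbb E[H\min\{4,fg\}]-s\,\mathbb E(fg-2)_+}_{=:\,\Lambda}+\frac{0.004}{\sqrt D}.$$

We claim that $\Lambda\le0.55r/\sqrt D$. Let $\epsilon_0=10^{-4}$, and choose $t_1$ with
$$\mathbb E[f\mathbf 1_{f>t_1}]\le\epsilon_0\le\mathbb E[f\mathbf 1_{f\ge t_1}].$$
Choose $t_2$ in the same way for $g$.

*Case 1: $t_1t_2\ge9/4$.* On $\{f\ge t_1,\ g\ge t_2\}$ we have $fg-2\ge fg/9$. So $s\,\mathbb E(fg-2)_+\ge s\epsilon_0^2/9>0.5/\sqrt D$. By Lemma 6, the first term of $\Lambda$ is at most $2r/\sqrt D\le0.5/\sqrt D$. Hence $\Lambda\le0$.

*Case 2: $t_1t_2<9/4$.* Let $f_0=f\mathbf 1_{f\le t_1}$ and $g_0=g\mathbf 1_{g\le t_2}$. Then
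$$\min\{4,fg\}=f_0g_0+\min\{4,(f-f_0)g\}+\min\{4,f_0(g-g_0)\}.$$
By Lemma 6, the last two terms together contribute at most $4\sqrt{\epsilon_0/D}=0.04/\sqrt D$ to $\mathbb E[H\min\{4,fg\}]$.

For the first term, $0\le f_0\le t_1$ and $1-\epsilon_0\le\mathbb Ef_0\le1$ give $\operatorname{Var}f_0\le t_1-(1-\epsilon_0)$. The same holds for $g_0$ with $t_2$. Since $H$ annihilates constants,
$$\sqrt D\,\mathbb E[Hf_0g_0]\le\sqrt{(t_1-1+\epsilon_0)(t_2-1+\epsilon_0)}\le\sqrt{t_1t_2}-1+\epsilon_0\le0.5001.$$
This proves the claim. We conclude that
$$\omega(\hat p)\le r+s+\frac{0.55r+0.004}{\sqrt D}.\tag{13}$$

**The perturbed distributions have larger overlap.** Draw $G\sim N(0,I_D)$, and set $\sigma=\operatorname{sign}(G)$ and $\tau=\operatorname{sign}(H_0^\top G)$. Each of these vectors is marginally uniform on $\{\pm1\}^D$. Extend them to $I$ by $\sigma(i,e)=e\sigma_i$ and $\tau(j,e)=e\tau_j$, so that both have mean zero. Define $p_G$ by adding
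$$2\sigma(a)\tau(b)\,\mathbf 1[\ell\in S_2]$$
to the density of $\hat p$. This is again a probability distribution.

Take $f=1+\sigma$ and $g=1+\tau$. Then $fg\in\{0,4\}$. Wherever $fg=4$ and $\ell\in S_2$, the density of $p_G$ also equals $4$. The overlap of this product with $p_G$ is therefore exactly
$$\mathbb E\big[(r(1+H)+s)fg\big]=r+s+\frac{r\Phi}{\sqrt D},\qquad\text{where }\Phi:=D^{-3/2}\sigma^\top H_0\tau\le1.$$
By Fact 4, $\mathbb E_G\Phi=\frac2\pi\sqrt D\arcsin(D^{-1/2})\ge2/\pi$. So the event $\mathcal E=\{\Phi\ge0.6\}$ has probability at least $0.09$. On this event, (13) gives
$$\Delta(\hat p)-\Delta(p_G)\ge\frac{0.05r-0.004}{\sqrt D}\ge\frac{0.006}{\sqrt D}\ge2\gamma.$$
Let $p$ be $p_G$ conditioned on $\mathcal E$.

**The perturbation is undetectable.** For an independent copy $G'$, put $X=\langle\sigma,\sigma'\rangle/D$ and $Y=\langle\tau,\tau'\rangle/D$, with inner products in $\mathbb R^D$. A direct computation gives $\sum_zp_G(z)p_{G'}(z)/\hat p(z)=1+2sXY$. Hence
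$$\chi^2\big(\mathbb E[p^{\otimes k}]\,\big\|\,\hat p^{\otimes k}\big)=\mathbb E\big[(1+2sXY)^k-1\mid\mathcal E,\mathcal E'\big]\le\frac{\mathbb E\,e^{sk(X^2+Y^2)}-1}{0.09^2}.$$
Without the conditioning, each of $X$ and $Y$ is an average of $D$ independent uniform signs. By Cauchy–Schwarz and Fact 4,
$$\mathbb E\,e^{sk(X^2+Y^2)}\le\mathbb E\,e^{2skX^2}\le(1-4sk/D)^{-1/2}.$$
For $k\le D/(1000s)$, the $\chi^2$-divergence is thus at most $1/4$. The total variation distance is then at most $\frac12\sqrt{\chi^2}\le1/4$. Since $D/s=\Theta(\gamma^{-3})$, this proves the first assertion.

Finally, run a $\gamma$-certifier with prediction $\hat p$. The event $L\ge\Delta(\hat p)-\gamma$ has probability at least $0.95$ on samples from $\hat p$, and at most $0.05$ on samples from $p$. This is impossible with at most $c/\gamma^3$ samples. ∎

## 4 Consequences for Tolerant Testing and Verification

**Corollary 1.** *Fix $d\ge2$. In the worst case over alphabets and the remaining parameters, each of the following tasks has sample complexity $\widetilde\Theta(\gamma^{-3})$.*

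*(a) $(\alpha,\epsilon_1,\epsilon_2)$-augmented testing, for predictions with $\Delta(\hat p)\ge\epsilon_1+\alpha+\gamma$.*

*(b) Verifying that $\Delta(p)\ge\epsilon+\gamma$ with an untrusted prover who knows $p$, with soundness against $\Delta(p)\le\epsilon$. One message suffices, and interaction does not improve the rate.*

*Proof.* (a) Run a $(\gamma/2)$-certifier. Output REJECT if $L>\epsilon_1$, and INACCURATE INFORMATION otherwise. Definition 1 gives all three guarantees of Definition 2.

For the lower bound, take $\hat p$ from Theorem 3, with $\alpha=0$, $\epsilon_1=\Delta(\hat p)-\gamma$ and $\epsilon_2=\Delta(\hat p)$. A tester rejects $\hat p$ with probability at least $0.9$, and rejects $p$ with probability at most $0.05$.

(b) The prover sends a distribution within $\gamma/4$ of $p$. The verifier uses it as the prediction of a $(\gamma/4)$-certifier and accepts if $L>\epsilon$. With an honest prover, $L\ge\Delta(p)-3\gamma/4$ with probability at least $0.95$. With any prover, $L\le\Delta(p)$ with probability at least $0.95$.

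For the lower bound, take $\hat p$ from Theorem 3 and $\epsilon=\Delta(\hat p)-\gamma$. Let the prover always follow the honest strategy for $\hat p$. The interaction is then a test that separates $\hat p$ from $p$ using only the verifier's samples. ∎

The lower bound in (a) uses a positive tolerance $\epsilon_1$. We make no claim of optimality for $\epsilon_1=0$.

## Appendix A: Background Results

**Fact 1 (Kakutani [Kak41]).** A correspondence from a nonempty compact convex subset of $\mathbb R^n$ to itself, with a closed graph and nonempty convex values, has a fixed point.

**Fact 2 (Hoeffding and Azuma; see [BLM13]).** If $X\in[0,1]$, then $\ln\mathbb Ee^{\beta X}\le\beta\,\mathbb EX+\beta^2/8$. If $X_1,\dots,X_T$ are adapted to a filtration and each lies in a fixed interval of length $l$, then each one-sided deviation of $\sum_t(X_t-\mathbb E[X_t\mid\text{past}])$ beyond $Ta$ has probability at most $e^{-2Ta^2/l^2}$.

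**Fact 3 (Bernstein's maximal inequality; see [BLM13, Chapter 2]).** Let $P_k$ be the empirical distribution of $k$ independent samples from $P$. For $n\ge2$ functions with $|g|\le1$ and $P(g^2)\le v$,
$$\mathbb E\max_g|(P_k-P)(g)|=O\Big(\sqrt{\tfrac{v\ln n}k}+\tfrac{\ln n}k\Big).$$

**Fact 4 (Signs).** For centered jointly Gaussian $G_1,G_2$ with correlation $\varrho$, we have $\mathbb E[\operatorname{sign}G_1\operatorname{sign}G_2]=\frac2\pi\arcsin\varrho$. If $X$ is an average of $D$ independent uniform signs, then $\mathbb Ee^{\beta X^2}\le(1-2\beta/D)^{-1/2}$ for $0\le\beta<D/2$.

## Appendix B: Omitted Proofs

### B.1 Proof of Lemma 3

Let $n_0=\lceil20dK^d/(\eta\theta)\rceil$, and round every mark down to the grid $\{0,K/n_0,\dots,K\}$. Rounding all $d$ marks changes $\kappa$ by at most $\theta/20$.

Let $\sigma_j$ be the product of $\hat p_j$ and the uniform distribution on the grid. Every rounded member of $\mathcal M_j$ has density at most $B:=K(n_0+1)$ with respect to $\sigma_j$. Note that $B\ge40/\theta$ and $\ln B=O(d\ln K)$.

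Fix $\mu\in\mathcal M_i$ and let $\bar\mu$ be its rounding. Complete $\bar\mu$ to a probability distribution by adding a dummy point $*$, at which $\kappa$ is defined to vanish. Draw $t=\lceil50d\ln B/\theta^2\rceil$ independent points from this distribution, and let $\hat\mu$ be their empirical distribution.

Call a value $\zeta$ of the other marked coordinates *bad* if $|\kappa[\bar\mu-\hat\mu,\zeta]|>\theta/10$. By Hoeffding's inequality, each fixed $\zeta$ is bad with probability at most $2B^{-d}$. By Markov's inequality, with probability at least $1/2$ the bad set has $\prod_{j\ne i}\sigma_j$-measure at most $4B^{-d}\le(\theta/10)B^{1-d}$. In that event,
$$|\kappa[\bar\mu-\hat\mu,\bar\mu_{-i}]|\le\theta/5\qquad\text{for all rounded }\bar\mu_j\in\mathcal M_j,\ j\ne i.\tag{14}$$

Let $S_\mu$ be the set of sequences of $t$ points for which (14) holds. The completed $\bar\mu$ has density at most $2B$ with respect to $\sigma^+=(\sigma_i+\delta_*)/2$. Therefore $(\sigma^+)^{\otimes t}(S_\mu)\ge\frac12(2B)^{-t}$.

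If $S_\mu$ and $S_{\mu'}$ intersect, then (14) and the rounding bound give
$$\|\mu-\mu'\|_i\le2\theta/5+2\theta/20=\theta/2.$$
So a family with pairwise distances above $\theta/2$ has disjoint sets $S_\mu$, and thus at most $2(2B)^t$ members. Take a maximal such family and assign each $\mu$ to a member within distance $\theta/2$. The resulting classes have diameter at most $\theta$, and the logarithm of their number is $O(t\ln B)=O(d^3\ln^2K/\theta^2)$. ∎

### B.2 Proof of Lemma 6

Let $\xi$ be a Cauchy random variable of scale $1/2$, so that $\mathbb E_\xi e^{\mathrm i\xi u}=e^{-|u|/2}$. For $w>0$,
$$\min\{t,w\}=\sqrt{tw}\,e^{-|\ln(w/t)|/2}=\mathbb E_\xi\big[t^{1/2-\mathrm i\xi}\,w^{1/2+\mathrm i\xi}\big].$$
The identity between the first and last expressions extends to $w=0$ if we set $0^{1/2+\mathrm i\xi}=0$.

Substitute $w=f(x)g(y)$. For each $\xi$, the functions $f^{1/2+\mathrm i\xi}$ and $g^{1/2+\mathrm i\xi}$ have $L^2$ norms $\sqrt{\mathbb Ef}$ and $\sqrt{\mathbb Eg}$. A real kernel has the same operator norm over $\mathbb C$ as over $\mathbb R$. Applying the norm bound for each $\xi$ and averaging proves the lemma. ∎
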